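# An exponential lower bound for smoothed minEmax problems with Fisher-information inner accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Khan, Mancino-Ball and Xu minimize an expected pointwise maximum by log-mean-exp smoothing and reach an $\epsilon$-scaled stationary point in $O(\epsilon^{-3})$ iterations. Each iteration needs an average under a Gibbs measure that need not be log-concave. They suggest Langevin methods, whose general guarantee is a small relative Fisher information. We show that this guarantee cannot give a polynomial total cost, even if the goal is weakened to fit it. Call a point Fisher stationary if it passes the stationarity test after the Gibbs measure is replaced by some law with small Fisher information relative to it. Consider 1-smooth, 1-Lipschitz objectives with values in $[0,1]$, and set the smoothing parameter and both tolerances to $\epsilon$. In the worst case, every randomized algorithm needs $2^{\Omega(1/\epsilon)}$ value and gradient queries to find a Fisher stationary point, already in dimension $O(\epsilon^{-2})$. Rejection sampling solves the unrelaxed problem with $2^{O(1/\epsilon)}$ queries, so the exponent is optimal up to a constant factor.

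## 1 Introduction

We consider the minimization–expectation–maximization (minEmax) problem

$$\min_{y\in\mathcal Y}\ \mathbb E_{x\sim\mathbb P}\Big[\max_{z\in\mathcal Z}\Psi(y,z;x)\Big] \tag{P}$$

under the following assumption.

**Assumption 1.** The sets $\mathcal Y\subset\mathbb R^{m_1}$ and $\mathcal Z\subset\mathbb R^{m_2}$ are compact and convex, and $\mathcal Z$ has nonempty interior. For every $x$, the function $\Psi(\cdot,\cdot;x)$ takes values in $[0,\Delta]$. Its gradient is $L$-Lipschitz and has norm at most $l$.

Liu et al. (2025) replace the objective of (P) by its log-mean-exp (LME) smoothing

$$\widetilde g(y,\mu)=\mathbb E_x\Big[\mu\log\int_{\mathcal Z}e^{\Psi(y,z;x)/\mu}\,\zeta(dz)\Big],$$

where $\zeta$ is the uniform law on $\mathcal Z$. Let $Q_{y,x}\propto e^{\Psi(y,\cdot;x)/\mu}\zeta$ be the Gibbs measure. Then

$$\nabla_y\widetilde g(y,\mu)=\mathbb E_x\mathbb E_{z\sim Q_{y,x}}\nabla_y\Psi(y,z;x). \tag{1}$$

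Given accurate estimates of (1), their stochastic smoothing proximal gradient method (SSPG) with $\mu=\epsilon$ finds an $\epsilon$-stationary point of $\widetilde g(\cdot,\mu)$. It uses $O(\epsilon^{-3})$ iterations and $O(\epsilon^{-5})$ samples of $x$. These counts leave out the cost of the estimates.

That cost can be exponential, because a narrow hidden peak may carry most of the Gibbs mass. Remark 12 of Liu et al. points to a possible remedy. Without any log-concavity, Langevin methods quickly produce a law with small Fisher information relative to a smooth target (Balasubramanian et al., 2022). Such a law may ignore hidden peaks, so it need not estimate (1) well.

One could still hope to find, with polynomially many queries, a point that is stationary with respect to *some* such law. This is the natural local goal for an outer method driven by a Langevin sampler. We prove that this goal is out of reach in the worst case.

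### 1.1 Applications

In adversarially robust training (Madry et al., 2018), $y$ holds the model parameters and $z$ is a perturbed input. In Wasserstein distributionally robust optimization and its entropic version (Wang et al., 2021), $\Psi$ is a loss minus a transport penalty. In both settings the inner landscape is usually explored by local steps, as it is in the experiments of Liu et al. Our result shows that a polynomial guarantee of the above kind must use more about the loss than Assumption 1.

### 1.2 Contributions

Let $\epsilon$ be the outer tolerance and $\delta^2$ the allowed Fisher information. Put

$$\Gamma=\min\Big\{\frac{\Delta}{\mu},\ \frac{L\mu}{\epsilon^2},\ \frac1\delta\sqrt{\frac L\mu}\Big\}. \tag{2}$$

1. Suppose that $l\ge\sqrt{L\Delta}$ and that $\Gamma$ exceeds an absolute constant. We prove that every randomized algorithm needs $2^{\Omega(\Gamma)}$ queries to find a Fisher stationary point (Theorem 6). The hard instances have one data point, $m_1=O(\Gamma^2)$ and $m_2=O(\Gamma)$.

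2. When $\epsilon\le\mu\sqrt{L/\Delta}$ and $\delta\le\sqrt{L\mu}/\Delta$, the bound is $e^{\Omega(\Delta/\mu)}$. SSPG with rejection sampling solves the unrelaxed problem with $e^{\Delta/\mu}$ times polynomially many queries. For $L=l=\Delta=1$ and $\mu=\epsilon$, the complexity is therefore $e^{\Theta(1/\epsilon)}$ for every $\delta\in[0,\sqrt\epsilon]$ (Corollary 8).

Throughout, $\mu$ is prescribed. The lower bound is void when $\mu=O(\epsilon^2/L)$. In particular, it does not cover the choice $\mu=\epsilon^2$ that Liu et al. use for Goldstein stationarity.

### 1.3 Definitions and Notations

Norms are Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^n$, and $\mathcal N_{\mathcal Y}(y)$ is the normal cone. For a law $\pi$ on $\mathcal Z$ with $h=d\pi/dQ$, the relative Fisher information is

$$\mathrm{FI}(\pi\|Q)=\mathbb E_\pi\|\nabla\log h\|^2=4\int\|\nabla\sqrt h\|^2\,dQ .$$

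It is infinite unless $\sqrt h\in H^1(\operatorname{int}\mathcal Z)$.

**Definition 1 (Fisher stationarity).** Fix $\mu>0$. A point $y\in\mathcal Y$ is *$(\epsilon,\delta)$-Fisher stationary* if there are laws $\pi_x$ on $\mathcal Z$, measurable in $x$, such that

$$\mathbb E_x\,\mathrm{FI}(\pi_x\|Q_{y,x})\le\delta^2,\qquad \operatorname{dist}\big(0,\ \mathbb E_x\mathbb E_{z\sim\pi_x}\nabla_y\Psi(y,z;x)+\mathcal N_{\mathcal Y}(y)\big)\le\epsilon .$$

For $\delta=0$ and $\mu\le\epsilon$, this is the scaled stationarity test of Liu et al. Increasing $\delta$ weakens it. Every minimizer of $\widetilde g(\cdot,\mu)$ satisfies the definition.

An algorithm knows the sets and all parameters, and it may draw samples from $\mathbb P$. A *query* returns $\Psi(y,z;x)$ and $\nabla\Psi(y,z;x)$ for a chosen pair $(y,z)$ and a drawn $x$. All other computation is free. The algorithm has to output only $y$, not the laws $\pi_x$.

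### 1.4 Organization

Section 2 discusses earlier work. Section 3 builds the hard instance and states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Sampling with Fisher Information Guarantees

For smooth potentials on Euclidean space, Balasubramanian et al. (2022) show that averaged Langevin Monte Carlo reaches Fisher information $\delta^2$. The number of steps is polynomial in the dimension, the smoothness, the initial relative entropy and $1/\delta$. They also observe that a mixture with wrong weights can have tiny Fisher information. Chewi et al. (2023) give polynomial lower bounds for this sampling task.

Exponential lower bounds are known for sampling in total variation; see He and Zhang (2025). They do not apply to Definition 1, which lets the sampler miss modes. Analyses of optimization with Langevin inner loops, such as De Bortoli et al. (2021), assume quantitative ergodicity.

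Our Lemma 3 treats a mixture one component at a time. This idea comes from the study of multimodal sampling (Ge et al., 2018; see also Cheng et al., 2023).

### 2.2 Local Solutions of Minimax Problems

With a global maximization oracle, stationary points of the maximum can be approximated in polynomially many steps (Jin et al., 2020). Without one, Mangoubi and Vishnoi (2021) obtain a polynomial bound for a different, greedy notion of equilibrium on unconstrained domains.

The closest lower bounds concern first-order stationary pairs $(y,z)$. Daskalakis et al. (2021) prove hardness under coupled constraints, and Bernasconi and Castiglioni (2026) prove PPAD-hardness under product constraints. Bernasconi et al. (2026) show that $2^{d^{\Omega(1)}}$ queries are needed on $d$-dimensional cubes at inverse-polynomial accuracy.

Those results concern a single inner point. In Definition 1, the inner law may spread over many modes whose outer gradients cancel, so a hard instance must exclude all such cancellations. To match rejection sampling, it must also hide $2^{\Omega(D)}$ steps of work within a range of only $O(D\mu)$.

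We borrow two standard devices. One is an exponentially long hidden path (Hirsch et al., 1989). The other is a family of random directions behind flat cutoffs, as in Carmon et al. (2020).

## 3 The Query Complexity of Fisher Stationarity for Problem (P)

### 3.1 The Hard Instance

The instance does not depend on $x$, so we drop $x$ from the notation. We first build it for a constant smoothing parameter $t$ and rescale it afterwards.

The outer variable describes a depth-first traversal of a binary tree of depth $D$. The Gibbs measure is a mixture with one component for each *state* $i\in\{0,\dots,2^D\}$. State $i$ pushes the traversal as if the first $i$ leaves were finished.

A sampler can give separated components almost any weights, so it could try to balance states that push in opposite directions. To prevent this, all states that regard the current subtree as finished push the same outer block, called a flag. Once the flag is set, the other components are translated onto one dominant component, and their weights become negligible. The translation itself contributes almost nothing to the mean outer gradient.

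**Parameters.** Let $D\ge2$ be an integer and $K$ a large absolute constant. Set

$$\sigma=K^{-3},\qquad t=K^{-9},\qquad n=\lceil1000(D+2)/t\rceil,\qquad H=2560\,nt .$$

**Tree and codewords.** Nodes are binary strings $v$ of length $|v|\le D$, and $v_k$ is the prefix of length $k$. Each node has an interval $(\mathrm{lo}(v),\mathrm{hi}(v)]$. The root $\varnothing$ has $(0,2^D]$, and the children $p0,p1$ of $p$ receive the left and right halves of its interval. For a state $i$, let $d(i)$ be the least $d\ge0$ such that $2^{D-d}$ divides $i$.

Choose codewords $e_v$ for $v\ne\varnothing$ and $u_i$ for $1\le i\le2^D$, all in $\{\pm n^{-1/2}\}^n$. Put $u_0=0$. The codewords are *separated* if all their pairwise inner products have absolute value at most $1/10$.

**Cutoffs.** Fix smooth functions $\chi,\vartheta,\omega:\mathbb R\to[0,1]$ with the following properties.

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,\frac1{10}]$, and vanishes on $[\frac15,\infty)$.
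- $\vartheta$ is nondecreasing, vanishes on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.
- $\omega$ equals $1$ on $[-\frac18,\frac34]$ and vanishes outside $(-\frac14,\frac78)$. Also $\omega(r)+\omega(r+1)=1$ for $|r|\le\frac12$.

Put

$$\beta(r)=1-\vartheta(|r|),\qquad \Omega(r)=\int_{-\infty}^r\omega,\qquad S(r)=\int_{-\infty}^r(1-|r'-1|)_+\,dr' .$$

**The outer variable.** Let $\mathcal Y=[\frac12,D+\frac12]\times\mathbb B^{3D}$. The blocks of $y$ are a *pointer* $c$, *names* $N_j$ and *flags* $f_j^0,f_j^1$, for $1\le j\le D$. For a node $v$ of depth $j\ge1$ with last bit $b$, define

$$\alpha_v=1-\langle N_j,e_v\rangle,\qquad \chi_v=\chi(\alpha_v),\qquad q_v=1-\langle f_j^b,u_{\mathrm{hi}(v)}\rangle .$$

Set $\chi_\varnothing=1$. On $\mathcal Y$ we have $\alpha_v,q_v\in[0,2]$. For separated codewords,

$$\alpha_v+\alpha_w\ge2-\sqrt{2.2}>\tfrac12\qquad\text{whenever } v\ne w,\ |v|=|w| . \tag{3}$$

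The following penalty makes the names up to the pointer spell a path. Let $\kappa_k(v)=\alpha_{v_k}$ for $k\le|v|$, and $\kappa_k(v)=1/20$ otherwise. With $\mathcal W=[-1,D+2]\times(2\mathbb B)^D$, set

$$J_v(c,N)=\sum_{k=1}^DS(c-k)\kappa_k(v),$$

$$J(c,N)=\max_{(c',N')\in\mathcal W}\Big\{\min_vJ_v(c',N')-\frac{K^4}2\|(c',N')-(c,N)\|^2\Big\}.$$

**The state functions.** Fix a state $i$ and write $\mathbf 1_v=\mathbf 1\{i\ge\mathrm{hi}(v)\}$. For a node $p$ with $j=|p|+1\le D$, let

$$\begin{aligned}
A_{i,p}&=2\Omega(c-j)\big(\chi_{p0}\mathbf 1_{p0}+(1-\chi_{p0})\mathbf 1_{p1}\big),\\
B_{i,p}&=\vartheta(c-j+1)\big(\mathbf 1\{i\le\mathrm{lo}(p)\}+2-\mathbf 1_{p0}-\mathbf 1_{p1}\big),\\
W_{i,p}&=\beta(c-j)\big((1-\mathbf 1_{p0})\alpha_{p0}+\mathbf 1_{p0}\alpha_{p1}\big),\\
V_{i,p}&=q_{p0}(\mathbf 1_{p0}+\chi_{p1})+q_{p1}\big(\mathbf 1_{p1}+\mathbf 1\{j=D\}\big).
\end{aligned}$$

Define

$$F_i(y)=KJ(c,N)-c-2t\,d(i)+\sum_{|p|<D}\chi_p\big(A_{i,p}-B_{i,p}+K^{-1}W_{i,p}+\sigma V_{i,p}\big). \tag{4}$$

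The term $-c$ drives the pointer toward the leaves, and $A$ reverses it in finished subtrees. The term $W$ writes the next name, and $V$ pushes the flags. The terms $B$ and $2t\,d(i)$ make the right state dominant when components coincide.

**The inner variable.** Write $z=(a,s)$, where $a\in\mathbb R^n$ and $s\in\mathbb R^{4n}$ has four blocks $s^{r,b}$ with $r,b\in\{0,1\}$. The variable $s$ is tied to the flags near the pointer, which are collected in

$$\gamma^{r,b}(y)=\sum_{j\equiv r\ (\mathrm{mod}\ 2)}\beta\big((c-j)/2\big)f_j^b .$$

Each sum has at most one nonzero term. Hence $\|\gamma\|\le2$, and the first two derivatives of $\gamma$ are bounded by an absolute constant.

For $1\le k\le2^D$, put

$$\psi_k(s)=1-\prod_{r,b}\big(1-\beta(\|s^{r,b}-u_k\|)\big),\qquad T_k(a)=a+\psi_k(s)(u_k-a).$$

The center of state $i$ is

$$a_i(s)=T_{2^D}\circ\cdots\circ T_{i+1}(u_i)\in\mathbb B .$$

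If $\psi_I(s)=1$, then $T_I$ is constant, so $a_i(s)=a_I(s)$ for all $i<I$. For separated codewords, at most four of the $\psi_k$ are nonzero near any point. The first two derivatives of every $a_i$ are then bounded by an absolute constant $C_a$. Let

$$\mathcal Z=\{\|a\|\le2+5C_a\}\times\{\|s\|\le3\}.$$

Finally, put $\eta_i=(a-a_i(s),\,s-\gamma(y))$. Let $\beta_0=1$, and $\beta_i=\beta(\|a-a_i(s)\|)$ for $i\ge1$. The instance is

$$\Psi(y,z)=t\log\sum_{i=0}^{2^D}e^{F_i(y)/t}R_i,\qquad R_i=\beta_i^{\,n}\,e^{-H\|\eta_i\|^2/(2t)} . \tag{5}$$

### 3.2 Properties of the Instance

In Lemmas 2–4, the codewords are separated and the smoothing parameter is $t$. The four lemmas of this subsection are proved in Appendices A.1–A.4.

**Lemma 2 (Regularity).** There is an absolute constant $C_1$ such that $|\Psi|\le C_1D$ and $\|\nabla\Psi\|\le C_1D$ on $\mathcal Y\times\mathcal Z$, and the function $(y,z)\mapsto\Psi(y/\sqrt D,z/D)$ has a $C_1$-Lipschitz gradient.

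The next lemma reduces any law with small Fisher information to a distribution over states.

**Lemma 3 (Reduction to states).** Let $y\in\mathcal Y$ and $\mathrm{FI}(\pi\|Q_y)\le1$. There is a probability vector $\theta$ on the states with the following properties, where $C$ depends on neither $K$ nor $D$.

(a) $\|\mathbb E_\pi\nabla_y\Psi-\sum_i\theta_i\nabla F_i(y)\|\le Ct$.

(b) If $I\ge1$ and some block of $\gamma(y)$ is within $1/8$ of $u_I$, then

$$\sum_{i<I}\theta_i\le Ct+\sum_{i<I}e^{(F_i(y)-F_I(y))/t}.$$

These two properties suffice to locate every solution.

**Lemma 4 (Location of solutions).** Every $(t,1)$-Fisher stationary point of (5) satisfies $\langle f_1^1,u_{2^D}\rangle\ge1-\sigma$.

On the other hand, each query advances the traversal by at most two leaves.

**Lemma 5 (Hiding).** Draw the codewords independently and uniformly, and run any randomized algorithm that makes fewer than $2^{D-1}$ queries. With probability at least $0.99$, the codewords are separated, and the output and all queried points satisfy $\langle f_1^1,u_{2^D}\rangle<1/2$.

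### 3.3 Complexity Results

Rescaling gives the main result, proved in Appendix A.5.

**Theorem 6 (Lower bound).** There are absolute constants $c_0,C_0>0$ with the following property. Let $L,\Delta,\mu,\epsilon>0$, $\delta\ge0$ and $l\ge\sqrt{L\Delta}$. Suppose that $\Gamma$ in (2) is at least $C_0$.

Then there are sets $\mathcal Y,\mathcal Z$ with $m_1=O(\Gamma^2)$ and $m_2=O(\Gamma)$ on which every randomized algorithm making at most $2^{c_0\Gamma}$ queries fails for some instance satisfying Assumption 1. Specifically, with probability at least $9/10$, neither its output nor any point it queries is $(\epsilon,\delta)$-Fisher stationary.

The upper bound combines the analysis of Liu et al. with rejection sampling. It is proved in Appendix A.6, together with the corollary.

**Proposition 7 (Upper bound).** Under Assumption 1, an $(\epsilon,0)$-Fisher stationary point can be found with probability at least $9/10$, using an expected number of queries

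$$O\Big(e^{\Delta/\mu}\,(1+l/\epsilon)^4\,\big(1+(L+l^2/\mu)\Delta/\epsilon^2\big)\Big).$$

**Corollary 8.** Let $L=l=\Delta=1$, $\mu=\epsilon$ and $0\le\delta\le\sqrt\epsilon$. As $\epsilon\downarrow0$, the number of queries needed to find an $(\epsilon,\delta)$-Fisher stationary point with probability $1/2$, in the worst case over instances and dimensions, is $e^{\Theta(1/\epsilon)}$.

**Remark 9 (Meaning for SSPG).** Theorem 6 is consistent with the guarantees of Liu et al., which take the gradient estimator as given. It limits every implementation of that estimator through queries, including warm-started, persistent and tempered chains. With probability at least $9/10$, at every queried iterate within the budget, either the sampler's law has Fisher information above $\delta^2$ or its mean gradient has stationarity residual above $\epsilon$.

**Remark 10 (Stronger oracles).** The proof of Lemma 5 reproduces $\Psi$ on a neighborhood of each query. The lower bound therefore persists if the oracle also returns all higher derivatives that exist.

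## 4 Conclusion

At the smoothing level $\mu=\epsilon$, the polynomial iteration and sample bounds for SSPG cannot be turned into a polynomial bound on evaluations of $\Psi$. This remains true when the inner law is only required to have small Fisher information. In the worst case, that relaxation improves the exponent of rejection sampling by at most a constant factor. The best constant, and the exact dependence on the parameters when $\mu\ll\epsilon\sqrt{\Delta/L}$, are not determined here.

## Appendix A. Proofs of the Main Results

Unless stated otherwise, the constants in $O(\cdot)$ depend on neither $K$ nor $D$.

### A.1 Proof of Lemma 2

**The penalty $J$.** This part does not use separation. It also applies when the minimum runs over any set of nodes containing the root.

At most two of the functions $S(c-k)$ have nonzero derivative at a given $c$. So on $\mathcal W$, each $J_v$ has $O(1)$ block gradients and an $O(1)$-Lipschitz gradient. Thus $-\min_vJ_v$, restricted to $\mathcal W$, is $O(1)$-weakly convex, and $-J$ is its Moreau envelope.

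We use a standard fact. For a closed $\rho$-weakly convex function and $\lambda\ge2\rho$, the proximal map with parameter $1/\lambda$ is single-valued and $2$-Lipschitz, and the envelope has gradient $\lambda(\mathrm{id}-\mathrm{prox})$. For large $K$, the maximizer $(c',N')$ in the definition of $J$ is therefore unique. Moreover, $\nabla J=K^4((c',N')-(c,N))$ is $O(K^4)$-Lipschitz.

Call $v$ *active* if it minimizes $J_v(c',N')$. By the optimality condition, there is a probability vector $\nu$ on the active nodes such that $(c',N')$ is the projection onto $\mathcal W$ of

$$(c,N)+K^{-4}\sum_v\nu_v\nabla J_v(c',N').$$

Each block is displaced by $O(K^{-4})$. For $y\in\mathcal Y$ the projection therefore has no effect, and

$$\nabla J(c,N)=\sum_v\nu_v\nabla J_v(c',N'). \tag{6}$$

Replacing $(c',N')$ by $(c,N)$ on the right changes each block by $O(K^{-4})$. Also $0\le J\le D$, by comparison with $\min_vJ_v(c,N)$ and with $J_\varnothing(c',N')$.

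**The functions $F_i$.** By (3), at most one $\chi_p$ of each depth is nonzero near any point. The terms of (4) with $|p|=j-1$ thus sum to a function of $(c,N_{j-1},N_j,f_j^0,f_j^1)$ whose value and first two derivatives are $O(1)$. Its $c$-derivative vanishes when $|c-j|>1$. In particular,

$$\text{every block of }\nabla(F_i-KJ)\text{ is }O(1). \tag{7}$$

For the rest of this subsection, constants may depend on $K$. We have shown that $|F_i|=O(D)$, that $\|\nabla F_i\|=O(\sqrt D)$, and that $\nabla F_i$ is $O(1)$-Lipschitz. Note also that $n$ and $H$ are $\Theta(D)$.

**The function $\Psi$.** Put $G_i=F_i-\frac H2\|a-a_i(s)\|^2$. Then $|G_i|=O(D)$ and

$$\Psi=-\frac H2\|s-\gamma\|^2+t\log\sum_i\beta_i^ne^{G_i/t}.$$

Since $\beta_0=1$, we get $|\Psi|=O(D)$. The first term has first and second derivatives $O(D)$.

Let $w_i\propto\beta_i^ne^{G_i/t}$ be the normalized weights. Comparison with state $0$ gives $w_i\le(M\beta_i)^n$ for a constant $M\ge1$. Splitting the states according to whether $\beta_i\ge1/(4M)$, we obtain

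$$\sum_{i:\,\beta_i>0}w_i\beta_i^{-2}\le16M^2+2^DM^24^{2-n}=O(1). \tag{8}$$

Let $\widehat G_i=G_i+tn\log\beta_i$. States with $\beta_i=0$ do not contribute to the first two derivatives. The second term of $\Psi$ has gradient $\sum_iw_i\nabla\widehat G_i$, and almost everywhere its Hessian is

$$\sum_iw_i\nabla^2\widehat G_i+t^{-1}\operatorname{Cov}_w(\nabla\widehat G_i).$$

Here $\|\nabla_z\widehat G_i\|=O(D/\beta_i)$, $\|\nabla_z^2\widehat G_i\|=O(D/\beta_i^2)$, and $\nabla_y\widehat G_i=\nabla F_i$. By (8), $\|\nabla\Psi\|=O(D)$, and the $yy$, $yz$ and $zz$ blocks of the Hessian are $O(D)$, $O(D^{3/2})$ and $O(D^2)$. The lemma follows. ∎

### A.2 Proof of Lemma 3

Write the density of $\pi$ as $he^{\Psi/t}$. Then $h\in W^{1,1}(\operatorname{int}\mathcal Z)$ and $\mathbb E_\pi\|\nabla\log h\|^2\le1$. Let $(\iota,z)$ have joint density $h(z)e^{F_i/t}R_i(z)$ at $(i,z)$. By (5), $z$ has law $\pi$. Put $\theta_i=\Pr(\iota=i)$ and $\eta=\eta_\iota$. Note that $\|\eta\|=O(1)$.

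**Integration by parts.** The map $z\mapsto\eta_i$ preserves volume, and $R_i$ is a function of $\eta_i$ alone. Let $X=(X_1,X_2)$ be a locally Lipschitz vector field on $\mathbb R^n\times\mathbb R^{4n}$. Its pullback under this map is

$$\xi_i=\big(X_1(\eta_i)+a_i'(s)X_2(\eta_i),\ X_2(\eta_i)\big).$$

It satisfies $\operatorname{div}\xi_i=(\operatorname{div}X)(\eta_i)$ and $\|\xi_i\|=O(\|X(\eta_i)\|)$.

Suppose that no $\xi_i$ points outward on $\partial\mathcal Z$. Then $\int_{\mathcal Z}\operatorname{div}(hR_i\xi_i)\le0$. Multiply by $e^{F_i/t}$, sum over $i$, and apply the Cauchy–Schwarz inequality to the term containing $\nabla h$. This gives

$$\mathbb E\big[\operatorname{div}X(\eta)+\langle\nabla_\eta\log R_\iota,X(\eta)\rangle\big]\le O\big((\mathbb E\|X(\eta)\|^2)^{1/2}\big). \tag{9}$$

**Concentration.** Take $X=-\phi\,\eta$ with $\phi=(\|\eta\|^2-\frac1{256})_+$. The boundary condition holds on $\|s\|=3$ because $\|\gamma\|\le2$. It holds on $\|a\|=2+5C_a$ because $\|a_i-a_i'(s)(s-\gamma)\|\le1+5C_a$.

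Since $\beta$ is nonincreasing on $[0,\infty)$,

$$\langle\nabla_\eta\log R_\iota,X\rangle\ge\frac Ht\|\eta\|^2\phi\ge10n\phi .$$

Also $\operatorname{div}X\ge-5n\phi-2\|\eta\|^2$. So (9) gives $5n\,\mathbb E\phi=O(1)$, and Markov's inequality yields

$$\Pr(\|\eta\|>\tfrac18)=O(1/n). \tag{10}$$

**Part (a).** Take $X=\pm\beta(\|\eta\|)(0,e)$, where $e\in\mathbb R^{4n}$ is a unit vector. The pullbacks vanish on $\partial\mathcal Z$, where $\|\eta_i\|\ge1$. The factor $\beta_\iota^n$ depends only on the first component of $\eta$, so (9) gives

$$\big|\mathbb E\big[H\beta(\|\eta\|)\langle s-\gamma,e\rangle\big]\big|=O(t).$$

By (10), removing the factor $\beta(\|\eta\|)$ costs $O(H/n)=O(t)$. Hence $\|H\,\mathbb E(s-\gamma)\|=O(t)$. Differentiating (5) gives

$$\mathbb E_\pi\nabla_y\Psi=\sum_i\theta_i\nabla F_i+\gamma'(y)^\top H\,\mathbb E(s-\gamma),$$

which proves (a).

**Part (b).** Suppose that $i<I$ and $\|\eta_i\|\le\frac18$. Then some block of $s$ is within $\frac14$ of $u_I$, so $\psi_I(s)=1$. It follows that $\eta_i=\eta_I$ and $R_i=R_I$. Comparing the joint densities at $(i,z)$ and $(I,z)$ gives

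$$\Pr(\iota=i,\ \|\eta\|\le\tfrac18)\le e^{(F_i-F_I)/t}\,\theta_I .$$

Sum over $i<I$, and use (10) with $1/n\le t$. ∎

### A.3 Proof of Lemma 4

Let $y$ be $(t,1)$-Fisher stationary, and take $\theta$ from Lemma 3. Put $F=\sum_i\theta_iF_i$, with $\theta$ held fixed under differentiation. Lemma 3(a) gives two tests.

- **Ball test.** If $y_*$ is a name or flag block and $e\in\mathbb B$, the derivative of $F$ in the direction $e-y_*$ is at least $-O(t)$.
- **Pointer test.** If $c>\frac12$, then $\partial_cF\le O(t)$. If $c<D+\frac12$, then $\partial_cF\ge-O(t)$.

We say that $v$ *extends* $w$ if $w$ is a prefix of $v$.

**Step 1: the names spell a path.** Let $\ell=\lfloor c-\frac14\rfloor$. We claim that there is a node $w$ of depth $\ell$ such that every active node extends $w$, and

$$\alpha_{w_k}=O(K^{-2})\qquad(1\le k\le\ell). \tag{11}$$

This is trivial for $\ell=0$, so let $\ell\ge1$. The pointer test and (7) give $\partial_cJ\le O(1/K)$. All costs $\kappa_k$ are nonnegative on $\mathcal Y$, and $S'(c-\ell)\ge\frac14$. By (6),

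$$\sum_v\nu_v\kappa_\ell(v)=O(1/K).$$

By (3), all nodes with $\kappa_\ell(v)<\frac1{20}$ extend a single node $w$ of depth $\ell$. They carry $\nu$-mass $1-O(1/K)$.

For $k\le\ell$, apply the ball test in the direction $e_{w_k}-N_k$. If $v$ extends $w$, the derivative of $J_v$ is $-S(c-k)\alpha_{w_k}\le-\alpha_{w_k}/32$. For other nodes it is $O(1)$. With (6) and (7), this gives $\alpha_{w_k}=O(1/K)$.

Now let $v$ be a node that does not extend $w$, and compare costs at $(c',N')$. At each level $k\le\ell$, either $v$ extends $w_k$ and the costs agree, or $\kappa_k(v)\ge\frac1{20}>\kappa_k(w)$. The second case holds at level $\ell$. At level $\ell+1$, the node $v$ saves at most $\frac1{20}+O(K^{-4})$. Deeper levels have weight zero. Since $c-\ell\in[\frac14,\frac54)$,

$$J_v(c',N')-J_w(c',N')\ge\frac{S(c-\ell)-S(c-\ell-1)}{20}-O(1/K)\ge\frac1{640}-O(1/K)>0 .$$

So every active node extends $w$.

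For $k\le\ell$, all the $\chi_v$ of depth $k$ are now locally constant. Hence $F-KJ$ depends on $N_k$ only through the terms $K^{-1}W$. Repeating the ball test gives $K\alpha_{w_k}=O(1/K)$, which is (11).

Write $\Pi=K\partial_cJ$. From (6) and (11),

$$\Pi=KS'(c-\ell-1)\sum_v\nu_v\kappa_{\ell+1}(v)+O(1/K), \tag{12}$$

where the first term is absent if $\ell=D$. In particular, $\Pi\ge-O(1/K)$.

Choose $j\in\{1,\dots,D\}$ with $\tau:=c-j\in[-\frac12,\frac12]$. Then $\ell=j$ if $\tau\ge\frac14$, and $\ell=j-1$ otherwise. Let $p=w_{j-1}$. By (11), $\chi_{p_k}=1$ for all $k\le j-1$.

**Step 2: one state dominates.** Let $v$ be a child of $p$, and put $I=\mathrm{hi}(v)$. We show that

$$\sum_{i<I}e^{(F_i-F_I)/t}\le t . \tag{13}$$

In (4), the terms $A$, $-B$ and $V$ are nondecreasing in the state. The terms $K^{-1}W$ contribute a total in $[0,2/K]$.

Fix $i<I$. Let $k\le j-1$ be the largest index with $\mathrm{lo}(p_k)<i$, and put $k=-1$ if $i=0$. The $B$-terms of $p_0,\dots,p_{j-1}$ all have $\vartheta=1$. For each $k'$ with $k<k'\le j-1$, we have $i\le\mathrm{lo}(p_{k'})<I$, which adds $1$ to $F_I-F_i$. The indicator $\mathbf 1_v$ in the $B$-term of $p$ adds another $1$. Since $d(I)\le j$,

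$$F_I-F_i\ge(j-k)-\frac2K+2t(d(i)-j)\ge\frac{j-k}2+2t(d(i)-k).$$

If $k\ge0$, then $\mathrm{lo}(p_k)<i<\mathrm{hi}(p_k)$. Hence $d(i)-k\ge1$, and at most $2^{m-1}$ such states have $d(i)-k=m$. The same count holds for $k=-1$. The sum in (13) is therefore at most

$$\sum_{k<j}e^{-(j-k)/(2t)}\sum_{m\ge1}2^{m-1}e^{-2m}\le t .$$

**Step 3: the states nearly agree.** For a node $v$, let $P_v=\sum_{i\ge\mathrm{hi}(v)}\theta_i$. Apply the ball test to $f_j^0$ and $f_j^1$, with targets $u_{\mathrm{hi}(p0)}$ and $u_{\mathrm{hi}(p1)}$. Since $t=\sigma^3$,

$$q_{p0}(P_{p0}+\chi_{p1})=O(\sigma^2),\qquad q_{p1}\big(P_{p1}+\mathbf 1\{j=D\}\big)=O(\sigma^2). \tag{14}$$

Let $b_0=\mathbf 1\{q_{p0}\le\sigma\}$ and $b_1=\mathbf 1\{q_{p1}\le\sigma\}$. Consider a child $v$ of $p$. If $q_v>\sigma$, then (14) gives $P_v=O(\sigma)$. If $q_v\le\sigma$, its flag is within $\sqrt{2\sigma}\le\frac18$ of $u_{\mathrm{hi}(v)}$. This flag is a block of $\gamma(y)$, because $|\tau|\le\frac12$. Lemma 3(b) and (13) then give $P_v\ge1-O(t)$. Thus

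$$P_{p0}=b_0+O(\sigma),\qquad P_{p1}=b_1+O(\sigma).$$

By (14), $\chi_{p1}=1$ forces $b_0=1$, and $j=D$ forces $b_1=1$.

**Step 4: the pointer cannot rest.** If $j=1$ and $b_1=1$, the conclusion of the lemma holds. Assume otherwise. We derive a contradiction.

Only the $A$-terms of $p$ and its parent can contribute to $\partial_cF$. For $j\ge2$, the parent contributes $2\omega(\tau+1)P_p$, and $P_p=P_{p1}$. For $j=1$ there is no parent, and $b_1=0$. In both cases,

$$\partial_cF=\Pi-1+2b_1+2\omega(\tau)\chi_{p0}(b_0-b_1)-E+O(1/K), \tag{15}$$

where $E\ge0$ comes from the $B$-terms. We have $E=0$ if $\tau\le\frac14$. If $\tau\ge\frac14$, then $w$ is a child of $p$ and $E=O(1-P_w)$.

Suppose that $b_1=1$. Then $j\ge2$ and $E=O(\sigma)$, so $\partial_cF\ge1-O(1/K)$. This violates the pointer test. Hence $b_1=0$, and so $j<D$.

*Case $|\tau|\ge\frac14$.* By (12), $\Pi=O(1/K)$. If $\tau\ge\frac14$, $w=p0$ and $b_0=1$, then $\partial_cF=1+O(1/K)$. Otherwise $\omega(\tau)\chi_{p0}b_0=0$, and $\partial_cF\le-1+O(1/K)$. Both alternatives violate the pointer test.

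*Case $|\tau|<\frac14$.* The pointer is interior, so (15) gives

$$\Pi+2\omega(\tau)\chi_{p0}b_0=1+O(1/K). \tag{16}$$

Let $v^*$ be the child of $p$ with last bit $b_0$, and let $v^\circ$ be the other child. All active nodes extend $p$, and levels beyond $j$ have weight zero at $c'$. So if $c'>j$, the active nodes minimize the level-$j$ cost at $N'$ among the extensions of $p$.

We claim that if $c'>j$, no active node extends $v^\circ$. Otherwise, comparison with $p$ gives $\alpha_{v^\circ}\le\frac1{20}+O(K^{-4})$, so $\chi_{v^\circ}=1$. If $b_0=0$, this says that $\chi_{p1}=1$, contrary to Step 3. If $b_0=1$, then $\chi_{p0}=1$, and $\omega(\tau)=1$ because $\tau\ge-O(K^{-4})$. This contradicts (16).

Apply the ball test in the direction $e_{v^*}-N_j$. The contributions are as follows.

- The term $KJ$ contributes at most $0$, by (6) and the claim.
- The $A$-term of $p$ contributes at most $O(\sigma)$. The coefficient of $\chi_{p0}$ is $2\Omega(\tau)b_0+O(\sigma)$. If $b_0=1$, the direction increases $\alpha_{p0}$ wherever $\alpha_{p0}\le\frac15$, so it does not increase $\chi_{p0}$.
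- The $W$-term of $p$ contributes $-\alpha_{v^*}/K+O(\sigma)$.
- The $V$-terms contribute $O(\sigma)$.
- The $A$-, $B$- and $W$-terms of nodes of depth $j$ vanish, because $\tau<\frac14$.

Therefore $\alpha_{v^*}=O(K\sigma)=O(K^{-2})$. By (3), $\chi_{p0}b_0=0$.

If $c'>j$, every active node extends $v^*$, and (12) gives $\Pi=O(1/K)$. If $c'\le j$, then $S'(\tau)=O(K^{-4})$, and again $\Pi=O(1/K)$. Now (16) reads $1=O(1/K)$, which is false for large $K$. ∎

### A.4 Proof of Lemma 5

For an integer $k\ge0$, call $u_i$ *$k$-old* if $i\le k$. Call $v$ and $e_v$ *$k$-old* if $\mathrm{lo}(v)\le k$. All others are *$k$-new*. Every prefix of an old node is old.

Define $\Psi^k$ by changing (5) in four ways:

- keep only the states $i\le k$;
- set $\psi_i=0$ for $i>k$;
- set $\chi_v=0$ for new nodes $v$;
- take the minimum in $J$ over old nodes only, and call the result $J^k$.

**The function $\Psi^k$ depends only on $(k+2)$-old codewords.** Only $W$ and $V$ need checking. Let $p$ be $k$-old and $i\le k$. Then $p0$ is $k$-old. The codewords $e_{p1}$ and $u_{\mathrm{hi}(p0)}$ appear only if $\mathrm{hi}(p0)=\mathrm{lo}(p1)\le k$. The codeword $u_{\mathrm{hi}(p1)}$ appears only if $\mathrm{hi}(p1)\le k$ or $|p|=D-1$. In the latter case, $\mathrm{hi}(p1)=\mathrm{lo}(p)+2\le k+2$.

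**Locality.** Given a query, let $(c',N')$ be the maximizer that defines $J^k$. List the vectors $N_j$ and $N_j'$ for all $j$, the vector $a$, the four blocks of $s$, and $f_1^1$. Call the query *$k$-good* if every listed vector of norm at most $2$ has inner product less than $\frac12$ with every $k$-new codeword.

We show that $\Psi=\Psi^k$ near a $k$-good query. First, $\chi_v=0$ nearby for every new $v$.

Second, a vector within $\frac12$ of $u_i$ has norm at most $\frac32$ and inner product at least $\frac12$ with $u_i$. So for $i>k$, we have $\psi_i=0$, $a_i=u_i$ and $R_i=0$ nearby.

Third, near $(c',N')$ every new node has $\alpha_v>\frac1{20}$. Replacing a new node by its deepest old prefix therefore does not increase $J_v$. The strongly concave functions maximized in $J$ and $J^k$ thus agree near $(c',N')$, so they have the same maximizer. By continuity of the maximizer, $J=J^k$ near the query.

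**Simulation.** Fix the algorithm's random seed, and let it make $T<2^{D-1}$ queries. Treat its output as query $T+1$. Answer query $r$ with $\Psi^{2(r-1)}$.

In this simulation, query $r$ and its listed vectors depend only on $2(r-1)$-old codewords. They are thus independent of the new ones. By Hoeffding's inequality, a fixed vector of norm at most $2$ has inner product at least $\frac12$ with a random codeword with probability at most $e^{-n/32}$. A given pair of codewords violates separation with probability at most $2e^{-n/200}$.

There are fewer than $3\cdot2^D$ codewords. So the probability that separation fails, or that some query $r$ is not $2(r-1)$-good, is at most

$$9\cdot4^De^{-n/200}+3\cdot4^D(2D+6)e^{-n/32}<0.01 .$$

Outside this event, induction on $r$ shows that the simulated run coincides with the real one. Since $2T<2^D$, the codeword $u_{2^D}$ is new in every round. Goodness then gives $\langle f_1^1,u_{2^D}\rangle<\frac12$ throughout. ∎

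### A.5 Proof of Theorem 6

Take $C_1\ge1$ from Lemma 2, and put

$$D=\Big\lfloor\frac{t\,\Gamma}{2C_1}\Big\rfloor,\qquad r_0=\sqrt{\frac{C_1\mu}{tL}},\qquad r_1=r_0\sqrt D,\qquad r_2=r_0D .$$

Choose $C_0$ so that $D\ge4$. On $r_1\mathcal Y\times r_2\mathcal Z$, define

$$\widehat\Psi(y,z)=\frac\mu t\big(\Psi(y/r_1,z/r_2)+C_1D\big),$$

and let $\mathbb P$ be a point mass.

For separated codewords, Lemma 2 shows that $\widehat\Psi$ takes values in $[0,2C_1D\mu/t]\subset[0,\Delta]$. Its gradient is $L$-Lipschitz and has norm at most

$$\frac{\mu C_1D}{t\,r_1}=\sqrt{\frac{LC_1D\mu}t}\le\sqrt{L\Delta}.$$

So Assumption 1 holds. The dimensions are $m_1=3nD+1=O(\Gamma^2)$ and $m_2=5n=O(\Gamma)$.

The Gibbs measure of $\widehat\Psi$ with parameter $\mu$ is the dilation by $r_2$ of the Gibbs measure of $\Psi$ with parameter $t$. Hence, if $y$ is $(\epsilon,\delta)$-Fisher stationary for $\widehat\Psi$, then $y/r_1$ is $(t\epsilon r_1/\mu,\ r_2\delta)$-Fisher stationary for $\Psi$. By (2),

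$$\Big(\frac{\epsilon r_1}\mu\Big)^2=\frac{C_1D\epsilon^2}{tL\mu}\le1,\qquad r_2\delta=D\delta\sqrt{\frac{C_1\mu}{tL}}\le1 .$$

So Lemma 4 applies to $y/r_1$.

By Lemma 5, an algorithm making fewer than $2^{D-1}$ queries neither queries nor outputs such a point, with probability at least $0.99$. Averaging over separated codewords gives a fixed instance on which it fails with probability at least $9/10$. Finally, choose $c_0$ so that $2^{c_0\Gamma}<2^{D-1}$. ∎

### A.6 Proofs of Proposition 7 and Corollary 8

Draw $z\sim\zeta$ and accept it with probability $e^{(\Psi(y,z;x)-\Delta)/\mu}$. This produces an exact sample of $Q_{y,x}$ with at most $e^{\Delta/\mu}$ queries in expectation. Averaging $\nabla_y\Psi$ over $\lceil l^2/\hat\epsilon^2\rceil$ such samples estimates its Gibbs mean with mean squared error at most $\hat\epsilon^2$.

We use Theorem 14 of Liu et al. (2025) with constant $\mu$, which gives the following. Run SSPG for $T$ iterations with these estimates, batch size $\lceil4l^2/\hat\epsilon^2\rceil$, and stepsize $1/L_\mu$, where $L_\mu=L+2l^2/\mu$. Then a uniformly chosen iterate $y$ satisfies

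$$\mathbb E\operatorname{dist}\big(0,\nabla_y\widetilde g(y,\mu)+\mathcal N_{\mathcal Y}(y)\big)^2\le\frac{18L_\mu\Delta}T+112\,\hat\epsilon^2 .$$

Take $\hat\epsilon=\epsilon/50$ and $T=\lceil360L_\mu\Delta/\epsilon^2\rceil$. The right side is at most $\epsilon^2/10$, and Markov's inequality proves Proposition 7.

In the setting of Corollary 8, $\Gamma=1/\epsilon$, so Theorem 6 gives the lower bound. For the upper bound, stop the above method after ten times the bound on its expected number of queries. It then succeeds with probability at least $4/5$ and uses $O(\epsilon^{-7}e^{1/\epsilon})$ queries. ∎
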